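\documentclass[runningheads,a4paper]{llncs}
\usepackage{amssymb}
\usepackage{amsmath}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\En}{\mathrm{En}}
\begin{document}
\mainmatter
\title{Efficient Approximation Schemes for Total Weighted Completion Time of Multiprocessor Jobs with Energy Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Approximation Schemes for Multiprocessor Jobs with Energy Constraint}
\institute{}
\maketitle

\begin{abstract}
We study non-preemptive scheduling of multiprocessor jobs on speed scalable processors that share an energy budget.
For the total completion time, Kononov and Kovalenko obtained ratio $2$ in special cases of rigid and moldable jobs, and a larger constant for two dedicated processors.
We obtain ratio $1+\eps$ in time $f(1/\eps)$ times a polynomial in the input length, without exceeding the budget.
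The result holds for arbitrary rigid and moldable jobs on any number of parallel processors, and for any fixed number of dedicated processors.
Weights and release dates are allowed, and the same guarantee holds for the makespan.
Unless $\mathrm{P}=\mathrm{NP}$, the parallel problem has no fully polynomial scheme, and the dedicated problem has no constant ratio when the number of processors is unbounded.
\end{abstract}

\section{Introduction}

Jobs $\mathcal{J}=\{1,\dots,n\}$ are to be executed without preemption on $m$ speed scalable processors.
Job $j$ has a weight $w_j>0$, a release date $r_j\ge 0$ and a list of \emph{modes}, one of which must be chosen.

On parallel processors a mode is a pair $(k,V)$. The job then occupies any $k\le m$ processors simultaneously and has total work $V>0$. We call $k$ the \emph{size}.
A rigid job ($size_j$) has one mode.
A moldable job ($any$) may have several, and we assume no relation between their works.
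The moldable jobs of~\cite{KK21} ($var,\delta_j$) have the modes $(k,V_j)$, $k=1,\dots,\delta_j$, given by the two numbers $V_j$ and $\delta_j$.
On dedicated processors a mode is a pair $(Q,V)$, where $Q$ is the nonempty set of processors to be used and $k=|Q|$.
Such a job has a single mode ($fix_j$) or several ($set_j$).

The work of a job is divided equally among its processors, $W=V/k$ for each, and they run at a common speed.
Any positive speed $s$ may be used, and it requires power $s^\alpha$ per processor, where $\alpha>1$ is a fixed rational number.
By convexity it is best to keep the speed of a job constant. A job of duration $p$ therefore consumes the energy
\[
a\,p^{1-\alpha},\qquad a=V^\alpha k^{1-\alpha}.
\]
We call $a$ the \emph{coefficient} of the mode and $kp$ the \emph{area} of the job.

A \emph{schedule} $\sigma$ gives each job a mode and an interval $[S_j,C_j)$ with $S_j\ge r_j$, so that no processor is used by two jobs at once.
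We write $F(\sigma)=\sum w_jC_j$ for its cost, $C_{\max}(\sigma)$ for its length and $\En(\sigma)$ for its energy.
It is \emph{feasible} if $\En(\sigma)\le E$, where $E$ is the given budget.
The least cost of a feasible schedule is $\OPT$.
All data, including $m$, are rational numbers written in binary.

An \emph{efficient polynomial time approximation scheme} (EPTAS) finds a feasible $(1+\eps)$-approximate schedule for an instance $I$ in time $f(1/\eps)|I|^{O(1)}$, with an exponent independent of $\eps$.
It is an FPTAS if $f$ is a polynomial.

\section{Previous Research}

The closest work is that of Kononov and Kovalenko~\cite{KK21}, who consider unit weights and no release dates.
They prove strong NP-hardness for rigid and for single mode jobs.
They obtain ratio $2$ for rigid jobs with $size_j\le m/2$ and equal values $W_j$, and ratio $2$ for moldable jobs with equal works.
For two dedicated processors their ratio is $2^{(2\alpha-1)/(\alpha-1)}$, or $2^{\alpha/(\alpha-1)}$ with preemption.
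The journal paper of Kononov and Zakharova~\cite{KZ23} also treats particular cases by fixing the order and the durations first and applying a list rule afterwards.
Two-stage algorithms for the makespan are given in~\cite{KZ22}.
Zakharova and Sakhno~\cite{ZS25} give an NP-hardness proof, a mixed integer convex model and heuristics for the total completion time.
We know of no earlier approximation scheme for multiprocessor jobs under an energy budget.

More is known when every job uses one processor.
Without weights and release dates the problem is polynomially solvable~\cite{SK06}.
Megow and Verschae~\cite{MV18} give an EPTAS for the weighted problem on a single machine without release dates; see~\cite{HHS26} for recent work on the related model of convex controllable processing times.

With given durations, Schwiegelshohn et al.~\cite{Smart} obtain constant ratios for rigid jobs.
Approximation schemes for $\sum w_jC_j$ with release dates are due to Afrati et al.~\cite{Afrati} for single-processor jobs, and to Fishkin, Jansen and Porkolab~\cite{FJP01} for a fixed number of dedicated processors.
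The makespan of rigid jobs with given durations cannot be approximated within a ratio below $3/2$ unless $\mathrm{P}=\mathrm{NP}$ (see, e.g.,~\cite{JL}).

\subsubsection*{Our results.}
We construct deterministic EPTASs for
\begin{itemize}
\item rigid and moldable jobs, $P|r_j,any,energy|\sum w_jC_j$, where $m$ is part of the input (Theorem~\ref{th:main});
\item dedicated jobs, $Pm|r_j,set_j,energy|\sum w_jC_j$, for every fixed $m$, also with preemption (Theorem~\ref{th:ded} and Corollary~\ref{cor:pmtn});
\item the makespan versions of both non-preemptive problems (Corollary~\ref{cor:cmax} and Theorem~\ref{th:ded}).
\end{itemize}
Thus every approximation ratio of~\cite{KK21} is reduced to $1+\eps$, and the restrictions on sizes and works are removed.
The makespan result shows that the barrier $3/2$ disappears under speed scaling.
Theorems~\ref{th:nofptas} and~\ref{th:color} give the hardness results stated in the abstract.

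We use several known tools.
The first estimate comes from an interval-indexed linear program~\cite{HSSW} and filtering~\cite{LV92}.
The division into subproblems by a shifted geometric sequence follows an idea of Sitters~\cite{Sitters}.
Short jobs are packed by linear grouping and configurations~\cite{FL81,KR00}.
Enumerating a few jobs and rounding a vertex of a linear program for the others is also standard~\cite{JP02}.
The step specific to our problem is the use of a \emph{reserve schedule}.
Any set of jobs with a small share of the weight and of the reserve energy can be run quickly at the end, however long or wide these jobs are.
This lets us round without extra processors, and it leaves only $O(\log n)$ candidates for each size that has to be guessed.

\section{Rigid and Moldable Jobs}

We first exclude an FPTAS. Then we reduce the problem to instances with a bounded time horizon and solve these.

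\subsection{Hardness of Approximation}

The optimum need not be an integer, so strong NP-hardness does not by itself exclude an FPTAS.
We modify the reduction of~\cite{KK21} to create a gap.

\begin{theorem}\label{th:nofptas}
Problem $P|size_j\le\frac m2,W_j=1,energy|\sum C_j$ has no FPTAS unless $\mathrm{P}=\mathrm{NP}$.
\end{theorem}

\textbf{Proof.}
In the strongly NP-complete 3-PARTITION problem we are given integers $u_1,\dots,u_{3q}\in(B/4,B/2)$ with sum $qB$, and ask for a partition into triples of sum $B$. Put
\[
\gamma=\frac{\alpha-1}{\alpha},\quad T=3\sum_{i=1}^q i^\gamma,\quad \omega=\frac1{8q^2},\quad \Delta=2^{-\lceil\alpha\rceil-3}\omega^2 .
\]
Choose a polynomially bounded integer $L\ge\max\{B,\,4BT/((\alpha-1)\Delta)\}$.
Let $size_j=L+u_j$ and $m=3L+B$, and let $E$ be an integer between $(L+B)T$ and $(L+2B)T$.

If the partition exists, run its triples one after another and give duration $i^{-1/\alpha}$ to the $i$-th triple from the end. The cost is $T$ and the energy is $mT/3\le E$.

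Conversely, take a feasible schedule of cost at most $T+\Delta/2$. Since $\sum p_j^{1-\alpha}\le E/L$, we have
\[
\Phi:=\sum C_j+\frac1{\alpha-1}\sum p_j^{1-\alpha}\le \frac T\gamma+\Delta .
\]
At most three jobs run at once, so the jobs split into three chains of disjoint intervals.
Let $i_j$ be the position of $j$ from the end of its chain, and let $Y$ be the total idle time of the chains before their last completions. Then
\[
\Phi\ge Y+\sum_j\psi_{i_j}(p_j),\qquad \psi_i(p)=ip+\frac{p^{1-\alpha}}{\alpha-1}.
\]
The convex function $\psi_i$ has minimum $i^\gamma/\gamma$ at $p=i^{-1/\alpha}$, and $\psi_i''\ge2^{-\alpha-1}$ on $(0,2]$.
The sum of the minima equals $T/\gamma$ if every chain has $q$ jobs.
Otherwise it is larger by at least $((q+1)^\gamma-q^\gamma)/\gamma\ge1/(q+1)>\Delta$.
Hence every chain has $q$ jobs, $Y\le\Delta\le\omega$, and $|p_j-i_j^{-1/\alpha}|\le\omega$ for all $j$.

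So the endpoints of a job in position $i$ are within $(q+1)\omega\le1/(4q)$ of the endpoints of the interval used for position $i$ in the first schedule.
That interval has length at least $1/q$, so all three jobs in position $i$ run at its midpoint.
Their numbers $u_j$ sum to at most $B$. This holds for every $i$, and we obtain the partition.
As $T/\Delta$ is polynomially bounded, an FPTAS would decide 3-PARTITION. \qed

\subsection{Reduction to a Bounded Horizon}\label{sec:red}

We use the following facts throughout.
\emph{Stretching} a schedule by $\lambda\ge1$, that is, multiplying all times by $\lambda$, multiplies its cost by $\lambda$ and its energy by $\lambda^{1-\alpha}$.
It therefore suffices to find a schedule of cost $(1+O(\eps))\OPT$ and energy $(1+O(\eps))E$.
Here the hidden constants depend only on $\alpha$, and $1/\eps$ is an integer.

On parallel processors it suffices that the running jobs always have total size at most $m$.
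Indeed, in order of starting times we can give each job the free processors of smallest index.
Each job adds at most one cut to the range $1,\dots,m$, so this assignment has polynomial size.
\emph{List scheduling} starts a waiting job whenever one fits on the idle processors.
Finally, the energy of a job of rational duration is a rational power of a rational number.
Such numbers can be compared exactly and approximated in polynomial time.

\begin{lemma}\label{lem:ref}
Let $\rho=17$. In polynomial time we can find for each job a mode, a duration $\hat p_j$, a rational upper bound $\hat e_j$ on the resulting energy, and a number $d_j\ge r_j$ of the form $2^i$, $i\in\mathbb{Z}$, such that
\[
\sum w_jd_j\le4\,\OPT,\qquad \sum\hat e_j\le 8E .
\]
For every $t>0$, the jobs with $d_j\le t$ can be scheduled in $[0,\rho t]$ in polynomial time with these modes and durations, if release dates are ignored.
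\end{lemma}

\textbf{Proof.}
In an optimal schedule all durations are at least $(a_{\min}/E)^{1/(\alpha-1)}$, and all completion times are at most $\OPT/w_{\min}$.
We can bound $\OPT$ by running the jobs one by one after the last release date, each with energy $E/n$.
So this whole range is covered by a computable set $D$ of polynomially many consecutive powers of two.

Introduce a variable $x_{jo}\ge0$ for each job $j$ and each choice $o$ of a mode (of size $k_o$) and numbers $p_o,d_o\in D$ with $d_o\ge\max\{p_o,r_j\}$.
Let $\tilde e_o$ be a rational upper estimate, within a factor $2$, of the energy at duration $p_o$. Solve the program
\[
\sum_{j,o}w_jd_ox_{jo}\to\min,\qquad \sum_ox_{jo}=1\quad(j\in\mathcal J),
\]
\[
\sum_{j,o}\tilde e_ox_{jo}\le2E,\qquad \sum_{j,o:\,d_o\le t}k_op_ox_{jo}\le2mt\quad(t\in D).
\]
Rounding up the durations and completion times of an optimal schedule gives a solution of value at most $2\,\OPT$.

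Let $d_j$ be the least $t\in D$ with $\sum_{o:\,d_o\le t}x_{jo}\ge1/2$.
Then $d_j\le2\sum_od_ox_{jo}$, which gives the first bound.
Let $A_j$ and $E_j$ be the sums of $k_op_ox_{jo}$ and of $\tilde e_ox_{jo}$ over the choices with $d_o\le d_j$.
By averaging, one of these choices has $k_op_o/A_j+\tilde e_o/E_j\le4$.
Take its mode and put $\hat p_j=p_o$ and $\hat e_j=\tilde e_o$. Then $\sum\hat e_j\le8E$.

The jobs with $d_j\le t$ have durations at most $t$ and total area at most $8mt$.
Run those of size above $m/2$ one by one, and then apply list scheduling to the rest.
More than $m/2$ processors are busy until the last job starts, so the length is at most $16t+t$. \qed

\medskip
A \emph{bounded instance} consists of a set $J\subseteq\mathcal J$, a horizon $H\ge\max_{j\in J}r_j$, an energy bound $e>0$ and a \emph{reserve schedule}.
The latter executes $J$ within $[0,H]$, possibly ignoring release dates, and comes with rational upper bounds $\hat e_j$ on the energies of its jobs.
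For a quantity defined on jobs we use notation such as $w(J)=\sum_{j\in J}w_j$.
The next lemma is proved in Subsection~\ref{sec:bounded}.

\begin{lemma}\label{lem:block}
There is an integer $c_\alpha$, depending only on $\alpha$, with the following property.
Given a bounded instance and an integer $1/\eta\ge4$, an algorithm running in time $f(1/\eta)|I|^{O(1)}$ returns either nothing or a schedule $\sigma'$ of $J$ with
\[
C_{\max}(\sigma')\le(1+11\eta)H,\qquad \En(\sigma')\le(1+c_\alpha\eta)e+\eta\,\hat e(J).
\]
If $J$ has a schedule $\sigma$ with $C_{\max}(\sigma)\le H$ and $\En(\sigma)\le e$, then a schedule is returned, and
$F(\sigma')\le F(\sigma)+15\eta Hw(J)$.
\end{lemma}

We show that this lemma yields an EPTAS. Choose a positive integer $\lambda$ with $\lambda^{1-\alpha}\le\eps$, and put
\[
K=\rho\lambda/\eps,\qquad q=K/\eps,\qquad \eta=2^{-q}.
\]
Then $\eta\le\eps$ and $11\eta\le1$.
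For an offset $u\in\{0,\dots,q-1\}$ and $i\in\mathbb Z$ let
\[
t_i=2^{iq+u},\qquad J_i=\{j:\ t_i<d_j\le t_{i+1}\},\qquad H_i=2Kt_{i+1}.
\]
As $u$ varies, the number $t_i$ with $j\in J_i$ takes each of the values $d_j/2,\dots,d_j/2^q$ once.
So we can choose $u$ such that
\begin{equation}\label{eq:shift}
\sum_it_iw(J_i)\le\frac1q\sum_jw_jd_j\le\frac{4\,\OPT}q .
\end{equation}
Only the nonempty blocks $J_i$ are considered below.
Lemma~\ref{lem:ref} gives each of them a reserve schedule of length at most $\rho t_{i+1}\le H_i$.

For the analysis, restrict an optimal schedule to $J_i$ and remove the jobs that complete after $Kt_{i+1}$.
Execute these jobs from time $Kt_{i+1}$ on, according to the reserve schedule stretched by $\lambda$.
They are released by then, and they complete by $(1+\eps)Kt_{i+1}\le H_i$.
The resulting schedules $\sigma_i$ satisfy
\[
\sum_iF(\sigma_i)\le(1+\eps)\OPT,\qquad \sum_i\En(\sigma_i)\le(1+8\eps)E .
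\]

The algorithm applies Lemma~\ref{lem:block} to each $J_i$ with horizon $H_i$, for every positive multiple $e\le(1+9\eps)E$ of $\eps E/n$.
By the usual knapsack dynamic program, it selects one returned schedule per block so that the bounds $e$ sum to at most $(1+9\eps)E$ and the total cost is least.
Rounding each $\En(\sigma_i)$ up to a multiple of $\eps E/n$ gives one admissible selection.

Now delay the schedule of $J_i$ by $4H_{i-1}=8Kt_i$.
It ends by $4H_{i-1}+2H_i\le4H_i$, so different blocks do not overlap.
Since $\eta H_i=2Kt_i$, inequality~(\ref{eq:shift}) bounds the total cost by
\[
\sum_i\bigl(F(\sigma_i)+30Kt_iw(J_i)+8Kt_iw(J_i)\bigr)\le(1+153\eps)\OPT .
\]
The energy is at most $(1+c_\alpha\eps)(1+9\eps)E+8\eps E$.
Stretching by $1+O(\eps)$ makes the schedule feasible.
The algorithm makes $O(n^2/\eps)$ calls to Lemma~\ref{lem:block}, and $\eta$ does not depend on the instance.

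\subsection{Approximation Scheme}\label{sec:bounded}

It remains to prove Lemma~\ref{lem:block}.
Change the unit of time so that $H=1$; this multiplies all coefficients by $H^{1-\alpha}$. Put
\[
z_j=\frac{w_j}{w(J)}+\frac{\hat e_j}{\hat e(J)},\qquad\text{so that } z(J)=2 .
\]
We will \emph{postpone} a set of jobs of small total $z_j$ and execute it at the end by a compressed reserve schedule.

\subsubsection*{Parameters.}
Let $h=2/\eta^2$.
A \emph{configuration} is a vector $\kappa\in\mathbb Z_{\ge0}^h$ with $\sum_i\kappa_i\le1/\eta$. Let $\Gamma$ be the number of configurations, and put
\[
\theta=\frac\eta{\Gamma+1},\qquad \xi=\frac{\eta^{\lceil\alpha\rceil}}3,\qquad \tau=\frac\eta n .
\]
The algorithm tries each $N=(\eta\theta)^{-l}$, $l=1,\dots,2/\xi$. For a given $N$ let
\[
g=\frac1N,\quad g'=(1+2\eta)g,\quad \mu=\theta g,\quad \Lambda=2+2N(h+3),\quad \zeta=\frac\xi\Lambda .
\]
The interval $[0,1+\eta)$ is divided into \emph{cells} $[(c-1)g,cg)$, $c=1,\dots,(1+\eta)N$.
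There are at most $2N$ cells, and $g\le\eta$.
Of all these parameters only $\tau$ depends on $n$.

\subsubsection*{Modes and thresholds.}
Delete all modes with $a>e$.
Divide the other modes of each job into groups by their coefficients.
One group has $a\le e\tau^\alpha$, and the others have $e\tau^\alpha(1+\eta)^{i-1}<a\le e\tau^\alpha(1+\eta)^i$, $i\ge1$.
Keep one mode of smallest size from each group.
Each job then has at most $M=1+\lceil\alpha\log_{1+\eta}(n/\eta)\rceil$ modes.
The reserve schedule is left unchanged.

Give each kept mode of job $j$ the mass $z_j$.
Scan the occurring sizes in increasing order, adding the masses of all modes of the current size to a counter.
Whenever the counter reaches $\zeta$, declare the current size a \emph{threshold} and reset the counter to zero.
The number $0$ is also a threshold.
There are at most $1+2M/\zeta$ thresholds.
For real $s\ge0$, let $s^-$ be the largest threshold not exceeding $s$. By construction,
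\begin{equation}\label{eq:snap}
z\bigl(\{j:\ j\text{ has a kept mode of size in }(s^-,s]\}\bigr)<\zeta .
\end{equation}

\subsubsection*{The linear program.}
A \emph{template} of cell $c$ consists of thresholds $b_{c0},b_{c1},\dots,b_{ch}$ and a nonempty set $\mathcal K_c$ of configurations.
The width of $\kappa$ is $b_c(\kappa)=\sum_{i=1}^h\kappa_ib_{ci}$.
Given templates for all cells, job $j$ has the following \emph{options} $o$.
\begin{itemize}
\item A \emph{long} option consists of a kept mode and a run of cells $c,\dots,c'$ with $r_j\le cg$. Its duration is $p_o=(c'-c+1)g$.
\item A \emph{short} option consists of a kept mode, a cell $c$ with $r_j\le cg$, a duration $p_o\le\mu$ from $\{\tau,\tau(1+\eta),\tau(1+\eta)^2,\dots\}$, and a \emph{class} $i\in\{0,\dots,h\}$. The size of the mode must be at most $b_{ci}$.
\item The option $*$ postpones the job.
\end{itemize}
For a long or short option, let $k_o$ be its size, $t_o$ the left endpoint of its last cell, and $\tilde e_o$ a rational upper estimate of its energy within a factor $1+\eta$. Put $t_*=\tilde e_*=0$.
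Let $\mathcal L_c$ be the set of pairs $(j,o)$ with $o$ long and covering cell $c$.
Let $\mathcal S_{ci}$ be the set of pairs with $o$ short, in cell $c$ and of class $i$.

The variables are $x_{jo}\ge0$ for the options and $y_{c\kappa}\ge0$ for $\kappa\in\mathcal K_c$. We abbreviate
$m_c(x)=m-\sum_{\mathcal L_c}k_ox_{jo}$. The program is
\begin{gather}
\sum_{j,o}w_jt_ox_{jo}\to\min,\qquad \sum_ox_{jo}=1\quad(j\in J),\label{lp:assign}\\
\sum_{j,o}\tilde e_ox_{jo}\le(1+c_\alpha\eta)e,\label{lp:energy}\\
\sum_jz_jx_{j*}\le2\xi,\label{lp:post}
\end{gather}
and, for every cell $c$,
\begin{gather}
\sum_{\kappa}y_{c\kappa}=g',\label{lp:time}\\
\sum_{\mathcal S_{ci}}p_ox_{jo}\le\sum_\kappa\kappa_iy_{c\kappa}\quad(i=1,\dots,h),\label{lp:class}\\
\max\Bigl\{b_{c0}/\eta,\ \max_{\kappa\in\mathcal K_c}b_c(\kappa)\Bigr\}\le m_c(x),\label{lp:width}\\
\sum_{\mathcal S_{c0}}k_op_ox_{jo}+\sum_\kappa b_c(\kappa)y_{c\kappa}\le g'm_c(x).\label{lp:area}
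\end{gather}
Here $c_\alpha$ is chosen so that $(1+\eta)(1+2\eta)(1-2\eta)^{1-\alpha}\le1+c_\alpha\eta$ for all $0<\eta\le1/4$.
Lines (\ref{lp:energy})--(\ref{lp:area}) contain at most $\Lambda$ constraints, all of them linear.

\begin{lemma}\label{lem:witness}
Let $\sigma$ be a schedule of $J$ with $C_{\max}(\sigma)\le1$ and $\En(\sigma)\le e$.
For some $N$ and some templates, the program has a solution with integral $x$ and value at most $F(\sigma)+\eta w(J)$.
\end{lemma}

\textbf{Proof.}
We modify $\sigma$ in four steps.

\emph{Step 1: durations and modes.}
Mark an interior point of the interval of each job.
Move every starting and completion time $t$ to $t+\tau\cdot(\text{number of marks before }t)$.
This map is strictly increasing, so the same sets of jobs run simultaneously.
No job starts earlier or becomes shorter.
All durations are now at least $\tau$, and completion times have grown by at most $\eta$.

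The original durations were at most $1$, so $\sigma$ uses no mode with $a>e$.
Replace each mode by the kept mode of its group. Sizes do not increase.
A job in the first group consumes at most $e\tau^\alpha\tau^{1-\alpha}=\eta e/n$, and the energy of any other job grows by a factor at most $1+\eta$.
The total energy is at most $(1+2\eta)e$.

\emph{Step 2: long and short jobs.}
The intervals $(\theta/N,\,1/(\eta N))$ for the $2/\xi$ values of $N$ are disjoint.
Choose $N$ so that the jobs with durations in its interval have total $z_j$ at most $\xi$, and postpone these jobs.
Every other job is long, with duration at least $g/\eta$, or short, with duration at most $\mu$.

Shrink each long job to the union of the cells contained in its interval.
Round the duration of each short job down to the form $\tau(1+\eta)^i$, keeping its start, and assign it to the cell in which it starts.
Every job keeps at least a fraction $1-2\eta$ of its duration. This gives~(\ref{lp:energy}).
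The conditions on release dates hold, and $t_o$ does not exceed the completion time of the job. This gives the bound on the value.

\emph{Step 3: classes.}
Fix a cell $c$, and let $m_c$ be the number of processors left by the long jobs in it.
The short jobs of $c$ run in the window $[(c-1)g,cg+\eta g)$.
Together they never use more than $m_c$ processors: those still running at or after time $cg$ were all running just before $cg$.
So their total area is at most $(1+\eta)gm_c$.

Put the short jobs of size at most $s_0:=\eta m_c$ into class $0$, and call the others \emph{wide}.
At most $1/\eta$ wide jobs run at once, so their total duration $P$ is at most $2g/\eta=h\eta g$.
Lay their execution intervals side by side on an auxiliary segment $[0,P)$, in non-increasing order of size.
Each point $v$ of the segment thus represents a job and a moment of its execution.
Let $s(v)$ be the size of that job, and put $s(v)=0$ for $v\ge P$.
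Define $s_i=s((i-1)\eta g)$ for $i=1,\dots,h$.
The class of a wide job is the largest $i$ such that its part of the segment meets $[(i-1)\eta g,i\eta g)$.
A job of class $i$ has size at most $s_i$, and each of its points $v\ge\eta g$ satisfies
\begin{equation}\label{eq:group}
s_i\le s(v-\eta g).
\end{equation}

For a moment $t$ of the window, take the points $v$ that represent this moment and satisfy $v+\eta g<P$.
Let $\kappa_i(t)$ be the number of them for which $v+\eta g$ belongs to a job of class $i$.
Then $\kappa(t)$ is a configuration.
By~(\ref{eq:group}), $\sum_i\kappa_i(t)s_i$ is at most the total size of the wide jobs running at time $t$.
This accounts once for every point of $[\eta g,P)$.
Serve the points before $\eta g$ in an additional time $\eta g$, each by the unit vector of its class, and use the zero vector for any time left over.

Let $y_{c\kappa}$ be the total time for which $\kappa$ is used, and let $\mathcal K_c=\{\kappa:\sum_i\kappa_is_i\le m_c\}$.
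Then (\ref{lp:time}) and (\ref{lp:class}) hold.
The sum $\sum_\kappa y_{c\kappa}\sum_i\kappa_is_i$ exceeds the area of the wide jobs by at most $\eta gm_c$.
So (\ref{lp:width}) and (\ref{lp:area}) hold with $s_i$ in place of $b_{ci}$.

\emph{Step 4: thresholds.}
Put $b_{ci}=s_i^-$ for $i=0,\dots,h$, and postpone the jobs of class $i$ whose size exceeds $b_{ci}$.
Constraints (\ref{lp:energy}) and (\ref{lp:time})--(\ref{lp:area}) remain true, the value does not grow, and every job now has a valid option.
By~(\ref{eq:snap}), the jobs postponed in this step, over all cells, have total $z_j$ at most $2N(h+1)\zeta\le\xi$.
Together with Step~2 this gives~(\ref{lp:post}). \qed

\medskip
Conversely, the constraints of a cell guarantee that its short jobs can be packed.

\begin{lemma}\label{lem:pack}
Let $x$ be a $0$--$1$ vector that satisfies (\ref{lp:time})--(\ref{lp:area}) with a given $y\ge0$.
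Then the short jobs of cell $c$ can be packed, in polynomial time, on $m_c(x)$ processors into an interval of length $(1+5\eta)g$.
\end{lemma}

\textbf{Proof.}
Write $m_c=m_c(x)$.
Create consecutive periods, one of length $y_{c\kappa}+\mu$ for each $\kappa\in\mathcal K_c$.
Jobs may start only during the first $y_{c\kappa}$ time units of a period, so they end within it.
In the period of $\kappa$, form $\kappa_i$ lanes of $b_{ci}$ processors for each $i\ge1$. They fit by~(\ref{lp:width}).
Fill these lanes with jobs of class $i$, one after another.
Unless the class is exhausted, a lane receives total duration at least $y_{c\kappa}$.
Hence all jobs of classes $1,\dots,h$ are placed, by~(\ref{lp:class}).

On the other $m_c-b_c(\kappa)$ processors of each period, apply list scheduling to class~$0$.
Suppose that some job remains after the last period.
Then fewer than $b_{c0}$ of these processors were idle whenever starts were allowed.
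So the area placed is at least $\sum_\kappa y_{c\kappa}(m_c-b_c(\kappa)-b_{c0})$.
By (\ref{lp:time}), (\ref{lp:width}) and (\ref{lp:area}), the remaining area is at most $b_{c0}g'\le\eta m_cg'$.
Schedule it by list scheduling on all $m_c$ processors.
At least $(1-\eta)m_c$ of them are busy until the last start, so this takes time at most $\eta g'/(1-\eta)+\mu$.
The total length is at most
\[
\frac{g'}{1-\eta}+(\Gamma+1)\mu\le(1+4\eta)g+\eta g .
\]
\qed

\subsubsection*{The algorithm.}
Call job $j$ \emph{important} if $z_j\ge\zeta$. There are at most $2/\zeta$ important jobs.
Enumerate $N$, the templates, and one option for each important job.
For each choice, substitute these options into the program and, if it is feasible, compute an optimal vertex.

If $n'$ jobs are not important, the vertex has at most $n'+\Lambda$ positive variables.
Each of these jobs has at least one, so at most $\Lambda$ jobs are split between options.
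Postpone them and set their other variables to zero.
No $m_c(x)$ decreases, so (\ref{lp:energy}) and (\ref{lp:time})--(\ref{lp:area}) still hold.
The set $J^*$ of all postponed jobs satisfies
\[
z(J^*)\le2\xi+\Lambda\zeta=3\xi\le\eta^\alpha .
\]

Put $\bar g=(1+5\eta)g$ and replace cell $c$ by the interval $[c\bar g,(c+1)\bar g)$.
Each long job runs throughout the new intervals of its cells, which only lowers its energy.
The short jobs of a cell are placed in its new interval by Lemma~\ref{lem:pack}.
At most $m$ processors are in use at any time.
Release dates are respected, since $r_j\le cg\le c\bar g$ for the first cell $c$ of job $j$.
Every cell has $(c+1)g\le1+2\eta$. Hence a job with last cell $c$ completes by
\[
(c+1)\bar g=t_o+2g+5\eta(c+1)g\le t_o+10\eta ,
\]
and all these jobs complete by $(1+2\eta)(1+5\eta)\le1+10\eta$.

Finally, restrict the reserve schedule to $J^*$, multiply its times by $\eta$, and run it in $[1+10\eta,1+11\eta]$.
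This takes energy at most $\eta^{1-\alpha}\hat e(J^*)\le\eta\,\hat e(J)$.
The cost of these jobs is at most $(1+11\eta)w(J^*)\le4\eta w(J)$.

Thus every constructed schedule meets the length and energy bounds of Lemma~\ref{lem:block}, and its cost exceeds the value of its program by at most $14\eta w(J)$.
The algorithm returns the cheapest one, if there is any.
When $\sigma$ exists, one of the enumerated choices agrees with the solution of Lemma~\ref{lem:witness}.
The returned cost is then at most $F(\sigma)+15\eta w(J)$.

\subsubsection*{Running time.}
Let $\ell=1+\ln n$.
Up to factors depending only on $\eta$ and $\alpha$, there are at most $\ell$ thresholds and at most $\ell^2$ options per job.
The numbers of cells, classes, configurations and important jobs are bounded in terms of $\eta$ and $\alpha$.
So we solve at most $f_1(1/\eta)\,\ell^{\nu}$ programs, for an integer $\nu=\nu(\eta)$, each in time $f_2(1/\eta)|I|^{O(1)}$.
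Since $\ell^\nu\le\nu!\exp(\ell)\le3\,\nu!\,n$, the total time has the required form.
This proves Lemma~\ref{lem:block}. \qed

\medskip
So far the modes were listed explicitly.
For a moldable job given by $V_j$ and $\delta_j$, list only the sizes $\lceil(1+\eps)^i\rceil\le\delta_j$, $i\ge0$.
Every size $k\le\delta_j$ can be lowered to a listed size $k'\ge k/(1+\eps)$.
This multiplies the energy by at most $(1+\eps)^{\alpha-1}$, and stretching by $1+\eps$ restores the budget.
Together with Subsection~\ref{sec:red}, this proves our main result.

\begin{theorem}\label{th:main}
Each of the problems
\begin{gather*}
P|r_j,size_j,energy|\textstyle\sum w_jC_j,\qquad P|r_j,var,\delta_j,energy|\sum w_jC_j,\\
P|r_j,any,energy|\textstyle\sum w_jC_j
\end{gather*}
has an EPTAS. That is, a schedule of energy at most $E$ and cost at most $(1+\eps)\OPT$ can be found in time $f(1/\eps)|I|^{O(1)}$.
\end{theorem}

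\begin{corollary}\label{cor:cmax}
The same three problems with criterion $C_{\max}$ have an EPTAS.
\end{corollary}

\textbf{Proof.}
Use unit weights, and list the modes as above.
By the bounds in the proof of Lemma~\ref{lem:ref}, we can try polynomially many powers $H\ge\max r_j$ of $1+\eps$, one of which lies between the optimal makespan and $1+\eps$ times it.
For this $H$, the program of Lemma~\ref{lem:ref} is feasible when every $d_o$ is required to be the least power of two not below $H$.
Its rounding gives a schedule of length at most $2\rho H$ that ignores release dates.
Compressing it by $2\rho$ gives a reserve schedule with $\hat e(\mathcal J)\le8(2\rho)^{\lceil\alpha\rceil}E$.
Apply Lemma~\ref{lem:block} with $e=E$ and $\eta=\eps(2\rho)^{-\lceil\alpha\rceil}$, and stretch by $1+O(\eps)$.
Every schedule obtained in this way is feasible, and the shortest is $(1+O(\eps))$-approximate. \qed

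\section{Jobs on Dedicated Processors}

Here the number of processors has to be restricted. We prove this first and then adapt the scheme.

\subsection{Hardness of Approximation}

The argument follows the known connection between coloring and sum coloring~\cite{BarNoy}.

\begin{theorem}\label{th:color}
For every $\eps\in(0,1)$, problem $P|fix_j,W_j=1,energy|\sum C_j$ has no polynomial time $n^{1-\eps}$-approximation algorithm unless $\mathrm{P}=\mathrm{NP}$.
\end{theorem}

\textbf{Proof.}
Take a graph with $n$ vertices and chromatic number $\chi$.
Create a job for each vertex and a processor for each edge, required by the two ends of that edge.
Add private processors so that $|fix_j|=n$ for all $j$, and put $E=n^2$.
Running the color classes in turn with unit durations shows that $\OPT\le n\chi$.

In an $R$-approximate schedule at least $3n/4$ jobs complete by time $4R\chi$.
At least $n/2$ jobs consume energy at most $2n$, and so have duration at least $p_0=2^{-1/(\alpha-1)}$.
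At least $n/4$ jobs have both properties.
Hence at some moment at least $np_0/(16R\chi)$ jobs run together, and they form an independent set.
Removing such sets repeatedly colors the graph with $O(R\chi\log n)$ colors.
For $R=n^{1-\eps}$ this contradicts Zuckerman's theorem~\cite{Zuck} that, for every $\eps'>0$, approximating $\chi$ within $n^{1-\eps'}$ is NP-hard. \qed

\subsection{A Fixed Number of Processors}

Lemma~\ref{lem:ref} holds for dedicated processors with $\rho=8m$.
The program and its rounding are the same, and jobs of total area at most $8mt$ can be run one by one in time $8mt$.
The rest of Subsection~\ref{sec:red}, and the proof of Corollary~\ref{cor:cmax}, do not depend on the type of processors.
So only Lemma~\ref{lem:block} has to be adapted.

For each job and each set $Q$ keep only a mode of least coefficient. No thresholds are needed.
The classes are now the $h=2^m-1$ nonempty sets of processors, and there is no class $0$.
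A configuration is the incidence vector of a family of pairwise disjoint sets, possibly the empty family.
Again $\Gamma$ is their number.

A template of cell $c$ is a set $U_c$ of processors, and $\mathcal K_c$ consists of the configurations whose sets lie in $U_c$.
A short option in cell $c$ must have $Q\subseteq U_c$, and its class is $Q$.
A long option must have $Q\cap U_c=\emptyset$ for all its cells.
We keep (\ref{lp:assign})--(\ref{lp:class}) and replace (\ref{lp:width}) and (\ref{lp:area}) by
\[
\sum_{(j,o)\in\mathcal L_c:\ i\in Q_o}x_{jo}\le1\qquad(i=1,\dots,m),
\]
where $Q_o$ is the processor set of option $o$. Accordingly, $\Lambda=2+2N(h+m+1)$.

To prove Lemma~\ref{lem:witness}, perform Steps 1 and 2, replacing each mode by the kept mode with the same set.
Let $U_c$ be the set of processors not used by long jobs in cell $c$.
A short job of $c$ starts in that cell, so it uses only processors of $U_c$.
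Let $y_{c\kappa}$ be the time in the window during which the sets of the running short jobs of $c$ form $\kappa$, and add $\eta g$ for the empty family.
All constraints hold, so Steps 3 and 4 are not needed.

In Lemma~\ref{lem:pack}, the period of $\kappa$ has one lane for each of its sets.
The first paragraph of that proof places all short jobs on $U_c$ within time $g'+\Gamma\mu\le(1+5\eta)g$.
After the split jobs are postponed, the long jobs of a cell use disjoint sets outside $U_c$.
The remaining construction and estimates are unchanged, with constants that now depend also on $m$. We obtain the following result.

\begin{theorem}\label{th:ded}
For jobs with one or several modes on $m$ dedicated processors, with release dates and an energy budget, a feasible $(1+\eps)$-approximate schedule can be found in time $f(m,1/\eps)|I|^{O(1)}$.
This holds for both criteria $\sum w_jC_j$ and $C_{\max}$.
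\end{theorem}

\begin{corollary}\label{cor:pmtn}
The same guarantee holds for $\sum w_jC_j$ if jobs may be preempted and resumed in the same mode.
\end{corollary}

\textbf{Proof.}
The duration of a job now means its total processing time.
The program of Lemma~\ref{lem:ref} is also a relaxation for preemptive schedules, and the reduction to Lemma~\ref{lem:block} is unchanged.

In that lemma take $N=1/\eta$, let every $U_c$ contain all processors, and use no long options.
An option other than $*$ now consists of a mode and a nonzero vector $(p_c)$ of processing times in the cells.
Each $p_c$ is zero or a number $\frac{\eta\tau}{2N}(1+\eta)^i\le g$ with integer $i\ge0$, and $p_c=0$ if $r_j>cg$.
The option has duration $\sum_cp_c$, and its last cell is the last one with $p_c>0$.
It contributes $p_c$ to constraint~(\ref{lp:class}) for its set in cell $c$.

Given $\sigma$, perform Step 1 with one mark inside an execution interval of each job.
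Then round the processing times in the cells down to allowed values.
Rounding to zero takes at most $\eta\tau$ from a job, so each job keeps at least a fraction $1-2\eta$ of its duration.
Let $y_{c\kappa}$ be the time for which $\kappa$ was used in cell $c$ before this rounding, and add $2\eta g$ for the empty family.
This proves Lemma~\ref{lem:witness}.

For Lemma~\ref{lem:pack}, fill the lanes preemptively, using $y_{c\kappa}$ time units of each.
A configuration contains a set at most once, so no job overlaps itself.
A job has $O(\ell^{2N})$ options, with a constant depending on $m$ and $\eta$, so the running time keeps its form. \qed

\section*{Conclusion}

Under an energy budget, the total weighted completion time and the makespan admit efficient approximation schemes for rigid and moldable jobs, and for a fixed number of dedicated processors.
For the total completion time, an FPTAS on parallel processors and a constant ratio on arbitrarily many dedicated processors are both impossible unless $\mathrm{P}=\mathrm{NP}$.

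Our function $f$ grows very fast, so the list algorithms of~\cite{KK21,KZ23} remain the practical choice where they apply.
It would be useful to reduce the dependence on $\eps$, and to decide whether an FPTAS exists for two processors and unit weights.

\end{document}
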